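# On the Continuous Loss Functions That Locate the Center of Halfspace Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuo and Serfling (2000) found that the spatial median agrees with the center of a halfspace symmetric distribution. We determine all losses $L(t,x)$, continuous in the location argument $t$, whose expected value is minimized at every such center. In any dimension they are, up to an added function of $x$, exactly the losses giving the mass of the hyperplanes that separate $t$ from $x$, under some positive measure. No moment conditions are needed, and a strict triangle inequality decides when the centers are the only minimizers. Under angular symmetry the admissible losses are instead the continuous projective pseudometrics, and the two classes coincide only in dimensions one and two. Consequently, the median defined by a norm always locates the center of halfspace symmetry if and only if the norm embeds isometrically in $L^1$. For the $L^p$ median in $\mathbf R^d$, $1\le p\le\infty$, this means $p\le2$ or $d\le2$. For an arbitrary norm, the expected distance to the center is at most 3 times the minimum, and no smaller constant serves in all dimensions.

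*AMS Subject Classification:* Primary 62H05; Secondary 62G05, 52A21, 53C65.

*Key words and phrases:* halfspace symmetry; angular symmetry; multidimensional median; Crofton formula; zonoid.

## 1 Introduction

A multivariate median should return the point of symmetry of a distribution that has one. Zuo and Serfling (2000), henceforth ZS, studied this "center-locating" criterion under a very weak notion of symmetry: $\theta$ is a center of *halfspace symmetry* if all closed halfspaces containing it have probability at least $1/2$. Their Theorem 3.4 states that the $L^2$ (spatial), halfspace, and projection medians find such a center when it is unique.

For the last two medians this is close to the definitions. The substance of the theorem concerns the $L^2$ median, which minimizes the expectation of the loss $\|t-x\|$. ZS write out its proof for angularly symmetric distributions and for discrete distributions in the plane.

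Here we replace this single loss by a necessary and sufficient condition. Among all losses $L(t,x)$ that are continuous in $t$, on any open convex subset of $\mathbf R^d$, we show that

- the center of halfspace symmetry is always located if and only if $L(t,x)-L(x,x)$ is the mass of the hyperplanes between $t$ and $x$ under a positive measure (Theorem 3.1), and
- the center of angular symmetry is always located if and only if $L(t,x)-L(x,x)$ is a pseudometric that is additive along lines. This condition is strictly weaker exactly when $d\ge3$ (Theorem 3.2).

We also determine when there are no further minimizers (Theorem 3.3), classify the medians defined by norms (Corollaries 3.1–3.3), and find the worst possible failure of such a median in terms of expected distance (Theorem 3.4).

For $d=1$, Theorem 3.1 reduces to the known description of the losses consistent for the median; see Thomson (1979), Saerens (2000), Gneiting (2011), and, for the mixture form, Ehm et al. (2016). For $d\ge2$ we know of no earlier characterization. The nearest results come from location theory, where centers of halfspace symmetry occur as Euclidean Condorcet points (see Carrizosa (1996)). Durier (1989) proved that in a normed plane, with finitely many users or a polyhedral norm, Condorcet points minimize total distance. Plastria (2006) treated a triangle with a fourth point inside, for planar norms and for ellipsoidal norms. Later work on the symmetry notions themselves includes Rousseeuw and Struyf (2004) and Louvet and Paindaveine (2026).

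The two classes of distances that we obtain are familiar from Hilbert's fourth problem, surveyed by Papadopoulos (2014). Constructing a distance from a measure on hyperplanes is Busemann's idea. Pogorelov (1979), Ambartzumian (1976), and Alexander (1978) showed that it yields all continuous projective metrics in the plane. In higher dimensions positive measures do not suffice (see Szabó (1986)), and Alexander (1988) related positivity to zonoids and hypermetric inequalities. That Busemann's distances locate the center follows from a short averaging argument. Our main contribution is the converse: *the statistical criterion forces the measure to exist and to be positive.*

Section 2 gives definitions and two lemmas, Section 3 the results, and Section 4 a discussion. The longer proofs are in the Appendix.

## 2 Symmetry, Losses, and Projective Distances

### 2.1 Definitions

Throughout, $\Omega$ is a nonempty open convex subset of $\mathbf R^d$, possibly $\mathbf R^d$ itself, and distributions are Borel probability measures on $\Omega$. A *dataset* is a finite list of points, ties allowed, identified with its empirical distribution. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf S$ for its unit sphere, and $[x,y]$ for a closed segment.

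#### 2.1.1 Halfspace and angular symmetry

A distribution $F$ is *H-symmetric* about $\theta$ if $F(H)\ge1/2$ for all closed halfspaces $H\ni\theta$. We then call $\theta$ a *center* of $F$. Centers lie in $\Omega$, and affine maps carry centers to centers. Two facts follow by separation.

(U1) If $F(H)>1/2$ for all closed halfspaces $H\ni\theta$, then $\theta$ is the only center.

(U2) A center of a four-point dataset lies in the convex hull of any three of the points.

Following Liu (1990), $F$ is *A-symmetric* about $\theta$ if, for $X\sim F$, the direction $U=(X-\theta)/\|X-\theta\|$ has the same law as $-U$. Here $U=0$ when $X=\theta$. A-symmetry implies H-symmetry about the same point.

#### 2.1.2 Center-locating losses

A *loss* is a function $L:\Omega\times\Omega\to\mathbf R$ such that $t\mapsto L(t,x)$ is continuous for each $x$. This is our only regularity assumption. Put
$$
\rho(t,x)=L(t,x)-L(x,x),\qquad
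\Delta_F(t,s)=\int\{\rho(t,x)-\rho(s,x)\}\,dF(x).
$$
Thus $\Delta_F(t,s)$ is the difference of the expected losses at $t$ and $s$, written so as to avoid moment conditions. The set of minimizers is
$$
M_L(F)=\{s\in\Omega:\ \Delta_F(t,s)\text{ exists and is}\ge0\text{ for all }t\in\Omega\}.
$$
We call $L$ *H-locating* if $\theta\in M_L(F)$ whenever $F$ is H-symmetric about $\theta$. The term *A-locating* is defined in the same way with A-symmetry.

#### 2.1.3 Projective and Crofton distances

A pseudometric $\rho$ on $\Omega$ is *projective* if $\rho(x,z)+\rho(z,y)=\rho(x,y)$ whenever $z\in[x,y]$.

For $A\subset\Omega$, let $A^*$ be the set of hyperplanes meeting $A$. In the usual topology $\Omega^*$ is locally compact, and $A^*$ is open or compact when $A$ is. A *Crofton measure* is a positive Borel measure $\mu$ on $\Omega^*$ such that $\mu(K^*)<\infty$ for compact $K\subset\Omega$ and $\mu(\{x\}^*)=0$ for $x\in\Omega$. Its *Crofton distance* is
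$$
\rho_\mu(x,y)=\mu([x,y]^*).
$$
Almost every hyperplane meeting $[x,y]$ strictly separates $x$ from $y$. Hence
$$
\rho_\mu(a,t)+\rho_\mu(t,b)-\rho_\mu(a,b)
=2\mu\{\pi:\pi\text{ strictly separates }t\text{ from both }a\text{ and }b\}. \tag{1}
$$
So $\rho_\mu$ is a projective pseudometric. It is continuous because $\mu(B^*)\to0$ as a ball $B$ shrinks to a point.

**Example 2.1** Let $\nu$ be a finite positive measure on $\mathbf S$, and let $\mu$ be the image of $d\nu(u)\,ds$ under $(u,s)\mapsto\{z:u'z=s\}$. Then $\rho_\mu(t,x)=N(t-x)$, where
$$
N(v)=\int_{\mathbf S}|u'v|\,d\nu(u). \tag{2}
$$
A suitably scaled uniform $\nu$ gives the Euclidean norm. The norms of the form (2) are those that embed linearly and isometrically in $L^1$, or equivalently those whose dual unit ball is a zonoid (Schneider (2014), §3.5). A classical Crofton distance that is not translation invariant is the hyperbolic distance in the Klein model. □

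### 2.2 Two basic lemmas

**Lemma 2.1** *Suppose that $\theta\in M_L(F)$ whenever $F$ consists of $k\ge0$ copies of $x$, $k$ copies of $y$, and one copy of a point $\theta$ strictly between them. Then $\rho$ is a jointly continuous projective pseudometric.*

These datasets are A-symmetric about $\theta$, and by (U1) they have no other center.

PROOF. The case $k=0$ gives $\rho\ge0$. Letting $k\to\infty$ gives
$$
\rho(\theta,x)+\rho(\theta,y)\le\rho(t,x)+\rho(t,y),\qquad t\in\Omega,
$$
and by continuity this holds for all $\theta\in[x,y]$. The choice $\theta=x$, $t=y$ yields $\rho(x,y)\le\rho(y,x)$, so $\rho$ is symmetric. The choice $\theta=x$ then yields the triangle inequality, and $t=x$ yields additivity on segments. Joint continuity follows from
$$
|\rho(t,x)-\rho(t_0,x_0)|\le\rho(t,t_0)+\rho(x,x_0).\qquad\square
$$

For a continuous pseudometric, the integrand of $\Delta_F(t,s)$ is continuous and bounded by $\rho(t,s)$. In that case $\Delta_F$ exists for every $F$.

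For a hyperplane $\pi$ not containing $s$, let $\pi_s$ be its open side containing $s$.

**Lemma 2.2** *If $\rho=\rho_\mu$, then for every distribution $F$ and all $s,t\in\Omega$,*
$$
\Delta_F(t,s)=\int_{[s,t]^*}\{2F(\pi_s)-1\}\,d\mu(\pi). \tag{3}
$$

PROOF. Fix $x$ and discard the null set of hyperplanes through $s$, $t$, or $x$. The difference $\mathbf I\{\pi\in[t,x]^*\}-\mathbf I\{\pi\in[s,x]^*\}$ vanishes unless $\pi$ separates $s$ from $t$. In that case it equals $2\,\mathbf I\{x\in\pi_s\}-1$. Integrate in $\pi$ and then in $x$. Fubini's theorem applies since $\mu([s,t]^*)<\infty$. □

## 3 Performance of Location Measures Defined by a Loss

### 3.1 Characterizations of the center-locating property

**Theorem 3.1** *Let $d\ge1$ and let $L(t,x)$ be continuous in $t$. Then (i)–(iii) are equivalent:*

(i) *$L$ is H-locating;*

(ii) *$\theta\in M_L(F)$ for every dataset $F$ having exactly one center $\theta$;*

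(iii) *there is a Crofton measure $\mu$ such that*
$$
L(t,x)=L(x,x)+\mu([t,x]^*),\qquad t,x\in\Omega .
$$

*When they hold, the expected loss is nondecreasing along rays from any center $\theta$ of $F$: we have $\Delta_F(t,s)\ge0$ for $s\in[\theta,t]$.*

PROOF. (a) (iii) ⇒ (i). Let $s\in[\theta,t]$. If $\pi$ strictly separates $s$ from $t$, then $\theta\in\pi_s$. Thus $\pi_s$ contains a closed halfspace containing $\theta$, and $F(\pi_s)\ge1/2$. By (3), $\Delta_F(t,s)\ge0$. This proves the last assertion, and $s=\theta$ gives (i).

(b) (i) ⇔ (ii). Only (ii) ⇒ (i) needs proof. By Lemma 2.1, $\rho$ is a continuous pseudometric. Let $F$ have center $\theta$, fix $t$, and take a sample $X_1,X_2,\ldots$ from $F$, with empirical distributions $F_n$. By the theorem of Vapnik and Chervonenkis (1971),
$$
\eta_n=\sup_H|F_n(H)-F(H)|\to0\quad\text{almost surely},
$$
the supremum being over closed halfspaces.

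Append $k_n=\lfloor2n\eta_n\rfloor+1$ copies of $\theta$ to the first $n$ observations. Each closed halfspace containing $\theta$ now holds at least $n/2-n\eta_n+k_n>(n+k_n)/2$ points. By (U1) and (ii),
$$
\sum_{i=1}^n\{\rho(t,X_i)-\rho(\theta,X_i)\}+k_n\rho(t,\theta)\ge0 .
$$
Divide by $n$ and apply the strong law to obtain $\Delta_F(t,\theta)\ge0$.

(c) (i) ⇒ (iii). This is proved in the Appendix. □

Part (a), applied to the Euclidean norm, gives the ZS result on the $L^2$ median for all distributions in all dimensions.

**Theorem 3.2** *Let $L(t,x)$ be continuous in $t$.*

(i) *$L$ is A-locating if and only if $\rho$ is a continuous projective pseudometric.*

(ii) *For $d\le2$, every A-locating loss is H-locating. For every $d\ge3$ and every $\Omega$, some A-locating loss is not.*

PROOF. (i) Necessity is Lemma 2.1. For sufficiency, let $X\sim F$ be A-symmetric about $\theta$, and let $K(u,\cdot)$ be the conditional law of $X$ given $U=u$. Given $X$, draw $Y$ from $K(-U,\cdot)$. Then $Y\sim F$ and $\theta\in[X,Y]$ almost surely. (Louvet and Paindaveine (2026) define angular symmetry in metric spaces through such couplings.) Therefore
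$$
2\Delta_F(t,\theta)=E\{\rho(t,X)+\rho(t,Y)-\rho(X,Y)\}\ge0 .
$$

(ii) The case $d\le2$ is treated in the Appendix along with Theorem 3.1. For $d\ge3$, use the $L^\infty$ distance and a small homothetic copy of Example 3.1 below. □

The next result, proved in the Appendix, says when the loss has no minimizers besides the centers.

**Theorem 3.3** *For an H-locating loss, (i)–(iii) are equivalent:*

(i) *for every H-symmetric $F$, the set $M_L(F)$ equals the set of centers of $F$;*

(ii) *$M_L(F)=\{\theta\}$ for every dataset having exactly one center $\theta$;*

(iii) *$\rho(a,t)+\rho(t,b)>\rho(a,b)$ whenever $t\notin[a,b]$.*

### 3.2 Medians defined by norms

**Corollary 3.1** *Let $\Omega=\mathbf R^d$ and $L(t,x)=N(t-x)$, with $N$ continuous and $N(0)=0$. Then $L$ is A-locating if and only if $N$ is a seminorm. It is H-locating if and only if $N$ has the form (2).*

PROOF. The function $N(t-x)$ is a projective pseudometric exactly when $N$ is even, subadditive, and additive on each ray. By continuity, additivity on rays is positive homogeneity. So the first assertion follows from Theorem 3.2.

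Sufficiency of (2) follows from Example 2.1 and Theorem 3.1. Conversely, suppose that $N(t-x)=\rho_\mu(t,x)$. Take a continuous probability density $\chi$ with compact support. For $0<h\le1$,
$$
N(v)=\int\left(\frac1h\int\mathbf I\{\pi\in[z,z+hv]^*\}\,\chi(z)\,dz\right)d\mu(\pi).
$$
The inner integral is over a slab adjacent to $\pi$ of width $h|u_\pi'v|$, where $u_\pi$ is a unit normal. As $h\to0$, the expression in parentheses tends to $|u_\pi'v|\int_\pi\chi$. It is uniformly bounded and vanishes unless $\pi$ meets a fixed compact set. Dominated convergence gives (2). □

**Corollary 3.2** *For $1\le p\le\infty$, the loss $\|t-x\|_p$ on $\mathbf R^d$ is H-locating if and only if $p\le2$ or $d\le2$. In every other case, some dataset has a unique center that is not an $L^p$ median.*

PROOF. For $d\le2$ use Theorem 3.2. The $L^1$ norm plainly has the form (2). So does the $L^p$ norm for $1<p\le2$, since it is a multiple of $E|Z'v|$ when $Z$ has i.i.d. symmetric $p$-stable coordinates.

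That (2) fails for $p>2$ and $d\ge3$ is known (Dor (1976)). We include a short version of the second derivative test (see Koldobsky (2005)). With $y_\alpha=(0,\cos\alpha,\sin\alpha,0,\ldots,0)$, we have, as $s\downarrow0$,
$$
D(s)=\int_0^{2\pi}\big(\|y_\alpha+se_1\|_p+\|y_\alpha-se_1\|_p-2\|y_\alpha\|_p\big)\,d\alpha=o(s^2).
$$
The function $\alpha\mapsto u'y_\alpha$ is 1-Lipschitz and has a zero. So (2) would give, for $0<s\le1$,
$$
D(s)=2\int\!\!\int(s|u_1|-|u'y_\alpha|)_+\,d\alpha\,d\nu(u)\ge2s^2\int u_1^2\,d\nu(u).
$$
Then $u_1=0$ for $\nu$-almost every $u$, contradicting $\|e_1\|_p=1$. The last assertion follows from Theorem 3.1. □

**Example 3.1** In $\mathbf R^3$, take the four points
$$
(0,0,0),\quad(2,-1,-1),\quad(-1,2,-1),\quad(-1,-1,2).
$$
The origin is the mean of the other three, so it is a center. By (U2) it is the only one. The sum of the $L^\infty$ distances is 6 at the origin and 5 at $(\frac12,\frac12,\frac12)$. The sum of the $L^4$ distances from $(s,s,s)$ has right derivative $3^{1/4}-18^{1/4}<0$ at $s=0$. Both medians therefore miss the center. □

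The classification extends to infinite dimensions, with halfspaces defined by continuous linear functionals.

**Corollary 3.3** *The norm of a separable real Banach space $B$ gives an H-locating loss if and only if $B$ is linearly isometric to a subspace of $L^1[0,1]$.*

PROOF. If the loss is H-locating, every finite-dimensional subspace embeds isometrically in $L^1$ by Corollary 3.1. A separable space with this property itself embeds isometrically in $L^1[0,1]$ (Bretagnolle, Dacunha-Castelle, and Krivine (1966)).

Conversely, let $B\subset L^1[0,1]$. Put $N_k(x)=\sum_I|\int_Ix|$, summing over the dyadic intervals of length $2^{-k}$. If $\theta$ is a center of $X$, then $\int_I\theta$ is a median of $\int_IX$. Hence $E\{N_k(X-t)-N_k(X-\theta)\}\ge0$. The integrand is bounded by $\|t-\theta\|_B$, and $N_k\to\|\cdot\|_B$ pointwise, so the inequality passes to the limit. □

For the remaining norms, we can measure the failure. The proof is in the Appendix.

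**Theorem 3.4** *Let $N$ be a norm on $\mathbf R^d$, and let $X$ have center $\theta$ and a finite first moment. Then*
$$
E\,N(X-\theta)\le3\inf_tE\,N(X-t).
$$
*For each $c<3$ there are a dimension $d$ and a dataset with a unique center for which the inequality fails with $c$ in place of 3 and $N=\|\cdot\|_\infty$.*

The upper bound is a standard triangle inequality argument, so the point of the theorem is its sharpness. Gravin and Jia (2025) obtained the sharp dimension-free constants for the coordinatewise median in the $L^p$ norms, with value 3 at $p=\infty$. Theorem 3.4 shows that being a median in *every* direction does not improve that constant.

### 3.3 Affine equivariance and the halfspace median

ZS also ask that a location measure be affine equivariant. For a fixed continuous loss, the two criteria conflict.

**Corollary 3.4** *Let $L$ be A-locating on $\mathbf R^d$, $d\ge2$. Suppose that an affine equivariant functional $\psi$ satisfies $\psi(F)\in M_L(F)$ for every dataset of $d+1$ affinely independent points. Then $L(t,x)$ does not depend on $t$.*

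PROOF. As is well known, $\psi(F)$ must be the centroid, since it is fixed by the affine maps permuting the points. By continuity of $\rho$, the centroid then minimizes the loss for every dataset of size $d+1$.

Given $a$ and $c$, take $d$ copies of $a$ and the point $x=c-d(a-c)$. Their centroid is $c$, so
$$
d\rho(c,a)+\rho(c,x)\le\rho(a,x)=\rho(a,c)+\rho(c,x).
$$
Hence $\rho(a,c)=0$. □

Equivariance is recovered by using all H-locating losses together. Let $HD(t;F)$ be the halfspace depth, that is, the infimum of $F(H)$ over closed halfspaces $H\ni t$.

**Corollary 3.5** *For every distribution $F$, symmetric or not, and every $t\in\Omega$,*
$$
\sup\frac{\Delta_F(t,s)}{\rho(t,s)}=1-2HD(t;F),
$$
*where the supremum is over all H-locating losses and all $s$ with $\rho(t,s)>0$. The halfspace medians are thus the minimizers of the left side.*

PROOF. By Theorem 3.1 and (3),
$$
\Delta_F(t,s)=-\Delta_F(s,t)=\int_{[s,t]^*}\{1-2F(\pi_t)\}\,d\mu\le\{1-2HD(t;F)\}\rho(t,s).
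$$
For the reverse inequality take $\rho(x,y)=|u'(x-y)|$ and $s=t-hu$, with $u\in\mathbf S$. As $h\downarrow0$, the ratio tends to $1-2F\{z:u'z\ge u't\}$. Now take the supremum over $u$. □

## 4 Concluding Discussion

The $L^2$ median locates the center because the Euclidean distance is a positive mixture of indicators of separation by hyperplanes. Among losses continuous in the location, Theorem 3.1 shows that no other mechanism is possible.

The results also show that halfspace symmetry is a more demanding test than angular symmetry. Every norm passes the angular test. From dimension three on, the halfspace test rejects all norms that do not embed in $L^1$, including the $L^p$ norms with $p>2$.

Our characterization has two limits. It assumes continuity in $t$, which excludes losses such as $|\mathbf I\{t\in H\}-\mathbf I\{x\in H\}|$ for a fixed halfspace $H$. It also concerns a fixed loss evaluated at one observation. The simplicial and Oja medians, and estimators with data-dependent standardization, are therefore outside its scope.

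## Appendix: Deferred Proofs

We use two standard facts about spherical harmonics (Groemer (1996), §3.4; see also Schneider (2014), §3.5, and Rubin (1999)). Let $d\ge2$, let $\sigma$ be surface measure on $\mathbf S$, and define
$$
Cf(v)=\int|u'v|f(u)\,d\sigma(u),\qquad
Tf(v)=\int\operatorname{sign}(u'v)f(u)\,d\sigma(u).
$$

(S1) $C$ multiplies the harmonics of even degree $k$ by nonzero constants whose reciprocals grow polynomially in $k$. It is thus a bijection of the even $C^\infty$ functions on $\mathbf S$, with inverse continuous in the $C^\infty$ topology.

(S2) $T$ annihilates even functions and multiplies the harmonics of each odd degree by a nonzero constant. It is thus injective on odd continuous functions and bijective on odd polynomials restricted to $\mathbf S$.

**Proof of Theorem 3.1, (i) ⇒ (iii), and of Theorem 3.2(ii) for $d\le2$.** In both cases $\rho$ is a continuous projective pseudometric by Lemma 2.1. It suffices to show that $\rho$ is a Crofton distance.

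If $d=1$, additivity gives $\rho(x,y)=|G(x)-G(y)|$ with $G$ continuous and nondecreasing, and we take $\mu=dG$.

Let $d\ge2$. Steps 1, 2, and 4 follow the classical approach to Hilbert's fourth problem of Hamel, Pogorelov, and Szabó. We give them in full because $\rho$ may be degenerate and nonsmooth. Step 3 is where halfspace symmetry enters.

*Step 1. Smoothing.* Let $\Omega_0$ be a bounded open convex set with closure in $\Omega$. Let $d\tau$ be a right Haar measure on the group of invertible affine maps. Let $\kappa$ be a smooth probability density on this group, with compact support so close to the identity that $\tau\overline{\Omega}_0\subset\Omega$ on the support. Put
$$
\tilde\rho(x,y)=\int\rho(\tau x,\tau y)\,\kappa(\tau)\,d\tau,\qquad x,y\in\Omega_0 .
$$
This is a continuous projective pseudometric. It is H-locating if $\rho$ is, because affine maps carry centers to centers. It tends to $\rho$ uniformly on $\Omega_0\times\Omega_0$ as the support of $\kappa$ shrinks to the identity.

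Moreover, $\tilde\rho$ is $C^\infty$ off the diagonal. To see this, fix $x_0\ne y_0$ and put $v_0=y_0-x_0$. For $(x,y)$ near $(x_0,y_0)$, the affine map
$$
\lambda_{x,y}(z)=x+\Big(I+\frac{(y-x-v_0)v_0'}{\|v_0\|^2}\Big)(z-x_0)
$$
is invertible, depends smoothly on $(x,y)$, and sends $x_0,y_0$ to $x,y$. Right invariance gives
$$
\tilde\rho(x,y)=\int\rho(\tau x_0,\tau y_0)\,\kappa(\tau\lambda_{x,y}^{-1})\,d\tau ,
$$
and we may differentiate under the integral.

*Step 2. A signed density on hyperplanes.* For $z\in\Omega_0$ and $v\ne0$, choose $a>0$ with $z-av\in\Omega_0$. By additivity,
$$
N(z,v):=\lim_{h\downarrow0}\frac{\tilde\rho(z,z+hv)}h
=\frac{d}{dh}\tilde\rho(z-av,z+hv)\Big|_{h=0}.
$$
The first expression shows that $N$ is positively homogeneous in $v$. The second shows that $N$ is smooth for $v\ne0$. Taking the derivative from the left shows that $N(z,-v)=N(z,v)$. Integration along a segment gives
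$$
\tilde\rho(x,y)=\int_0^1N(x+r(y-x),\,y-x)\,dr,\qquad x\ne y. \tag{A.1}
$$

Fix $x\ne z$ and let $\xi=\nabla_z\tilde\rho(x,z)$. The triangle inequality gives $\xi'w\le N(z,w)$ for all $w\ne0$, and additivity gives equality at $w=z-x$. Hence $N(z,\cdot)$ is a supremum of linear functions, so it is convex, and
$$
\nabla_z\tilde\rho(x,z)=(\nabla_vN)(z,z-x). \tag{A.2}
$$
Differentiate (A.2) in $z$. The Hessians of $\tilde\rho(x,\cdot)$ and $N(z,\cdot)$ are symmetric, so we obtain Hamel's equations
$$
\partial_{z_j}\partial_{v_i}N=\partial_{z_i}\partial_{v_j}N . \tag{A.3}
$$
They hold first for small $v\ne0$, and then for all $v\ne0$ by homogeneity.

By (S1), there is a smooth function $g(z,u)$, even in $u$, with
$$
N(z,v)=\int|u'v|\,g(z,u)\,d\sigma(u),\qquad
\nabla_vN(z,v)=\int u\operatorname{sign}(u'v)\,g(z,u)\,d\sigma(u). \tag{A.4}
$$
Equation (A.3) says that $T$ annihilates the odd function $u_i\partial_{z_j}g-u_j\partial_{z_i}g$. By (S2), this function vanishes. Thus $\nabla_zg(z,u)$ is parallel to $u$. Since hyperplane sections of $\Omega_0$ are convex,
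$$
g(z,u)=\gamma(u,u'z)
$$
for a continuous function $\gamma$ on the open set of pairs $(u,s)$ for which $\{z:u'z=s\}$ meets $\Omega_0$. Substituting in (A.1) and changing variables gives
$$
\tilde\rho(x,y)=\int_{\mathbf S}\int_{\min(u'x,u'y)}^{\max(u'x,u'y)}\gamma(u,s)\,ds\,d\sigma(u). \tag{A.5}
$$

*Step 3. Positivity.* Fix $z\in\Omega_0$. We show that $g(z,\cdot)\ge0$.

Case 1. *$L$ is H-locating.* Let $b$ be an odd polynomial with $|b|\le1$ on $\mathbf S$. By (S2), $b=Tf$ for a polynomial $f$. Adding a constant, we may assume that $f\ge0$ on $\mathbf S$.

Choose $r>0$ so that the closed ball of radius $r$ about $z$ lies in $\Omega_0$. Let $Q$ be the sum of a unit mass at $z$ and the image of $f\,d\sigma$ under $w\mapsto z+rw$. For $H=\{x:u'(x-z)\ge0\}$,
$$
Q(H)-Q(H^c)=1+Tf(u)=1+b(u)\ge0 .
$$
After normalization, $Q$ is therefore H-symmetric about $z$. Since $\tilde\rho$ is H-locating, for $v\ne0$ and small $h>0$ we have
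$$
\int\{\tilde\rho(z+hv,x)-\tilde\rho(z,x)\}\,dQ(x)\ge0 .
$$
Divide by $h$ and let $h\downarrow0$. The atom contributes $N(z,v)$, and on the sphere we may differentiate under the integral. By (A.2), (A.4), and Fubini's theorem,
$$
\begin{aligned}
0&\le N(z,v)+\int v'(\nabla_vN)(z,-rw)\,f(w)\,d\sigma(w)\\
&=\int g(z,u)\,\{|u'v|-(u'v)\,b(u)\}\,d\sigma(u).
\end{aligned} \tag{A.6}
$$

Every odd measurable function bounded by 1 is an $L^1(\sigma)$ limit of odd polynomials bounded by 1. Indeed, one approximates by continuous functions, applies the Stone–Weierstrass theorem, takes odd parts, and rescales. So the last integral in (A.6) is also nonnegative for the odd function
$$
b(u)=\operatorname{sign}\{(u'v)\,g(z,u)\}.
$$
This gives
$$
\int|u'v|\,\{g(z,u)-|g(z,u)|\}\,d\sigma(u)\ge0 .
$$
Hence $g(z,\cdot)\ge0$ almost everywhere, and everywhere by continuity.

Case 2. *$d=2$ and $L$ is A-locating.* Parametrize $\mathbf S$ by angle and put $q(\alpha)=N(z,(\cos\alpha,\sin\alpha))$. By (A.4), $q''(\alpha)+q(\alpha)=4g(z,\alpha+\pi/2)$. The left side is nonnegative because $N(z,\cdot)$ is convex.

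In either case, (A.5) shows that $\tilde\rho$ is a Crofton distance on $\Omega_0$. Its measure is the image of $\gamma\,d\sigma\,ds$ under $(u,s)\mapsto\{z:u'z=s\}$.

*Step 4. Removing the smoothing.* Exhaust $\Omega$ by increasing sets $\Omega_n$ as in Step 1. We obtain Crofton measures $\mu_n$ on $\Omega_n^*$ with $|\rho_{\mu_n}-\rho|\le1/n$ on $\Omega_n\times\Omega_n$. Extend them by zero to $\Omega^*$.

Let $P\subset\Omega$ be a full-dimensional polytope with vertices $x_1,\ldots,x_k$. A hyperplane meeting $P$ meets one of the segments $[x_i,x_j]$. Therefore
$$
\limsup_n\mu_n(P^*)\le\sum_{i<j}\rho(x_i,x_j). \tag{A.7}
$$
Every compact subset of $\Omega^*$ lies in $(P^\circ)^*$ for some such $P$, where $P^\circ$ is the interior. So a subsequence of $\mu_n$ converges vaguely to a positive Radon measure $\mu$ on $\Omega^*$.

Since $(P^\circ)^*$ is open, its $\mu$-measure is also bounded by the right side of (A.7). Letting a simplex $P$ shrink to an interior point $x$ gives $\mu(\{x\}^*)=0$. Thus $\mu$ is a Crofton measure.

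Finally, $[x,y]^*$ is compact, and its boundary lies in the null set $\{x\}^*\cup\{y\}^*$. Along the subsequence,
$$
\mu([x,y]^*)=\lim\mu_n([x,y]^*)=\rho(x,y).\qquad\square
$$

**Proof of Theorem 3.3.** Write $\rho=\rho_\mu$. Clearly (i) ⇒ (ii).

(a) (ii) ⇒ (iii). Suppose that $t\notin[a,b]$ and $\rho(a,t)+\rho(t,b)=\rho(a,b)$.

If the three points are collinear, we may assume that $b\in[a,t]$. Additivity gives $\rho(b,t)=0$. The one-point dataset $\{b\}$ then has the second minimizer $t$, contrary to (ii).

Otherwise, let $a_1=(a+t)/2$ and $b_1=(b+t)/2$. We have
$$
\rho(a,b)=\rho(a,t)+\rho(t,b_1)+\rho(b_1,b)\ge\rho(a,b_1)+\rho(b_1,b)\ge\rho(a,b).
$$
Hence $\rho(a,t)+\rho(t,b_1)=\rho(a,b_1)$, and likewise $\rho(a_1,t)+\rho(t,b)=\rho(a_1,b)$.

The segments $[a,b_1]$ and $[a_1,b]$ cross at $\theta=(a+b+t)/3\ne t$. The dataset $a,b_1,a_1,b$ has center $\theta$, and by (U2) no other. Its sum of distances equals $\rho(a,b_1)+\rho(a_1,b)$ at both $\theta$ and $t$, again contrary to (ii).

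(b) (iii) ⇒ (i). All centers belong to $M_L(F)$. Translate so that $0$ is a center, and let $t\ne0$ belong to $M_L(F)$. We must show that $t$ is a center. Since $\Delta_F(t,0)=0$ and the integrand in (3) is nonnegative,
$$
F(\pi_0)=1/2\quad\text{for }\mu\text{-almost every }\pi\in[0,t]^*. \tag{A.8}
$$

Suppose that a point $x\in\Omega$ of the support of $F$ lies off the line $\mathbf Rt$. Choose $\epsilon>0$ with $a=t-\epsilon x\in\Omega$. Then $t\notin[a,x]$. By (iii) and (1), the hyperplanes strictly separating $t$ from both $a$ and $x$ have positive measure.

Write such a hyperplane as $\pi=\{z:u'z=s\}$ with $u't>s$. From $u'a<u't$ we get $u'x>0$, so
$$
0<u'x<s<u't .
$$
Thus $\pi\in[0,t]^*$, and
$$
F(\pi_0)=F\{z:u'z\le0\}+F\{z:0<u'z<s\}>1/2,
$$
because the open slab contains $x$. This contradicts (A.8).

So $F$ is the law of $Rt$ for a real random variable $R$. Taking $a=b$ in (iii) shows that $\rho$ is positive off the diagonal. Each subinterval of $[0,t]$ is therefore crossed by a set of hyperplanes of positive measure. By (A.8), $P(R<r)=1/2$ for a dense set of $r\in(0,1)$. Hence $P(R<1)=1/2$, and 1 is a median of $R$. Every closed halfspace containing $t$ contains one of the two closed half-lines of $\mathbf Rt$ starting at $t$. So $t$ is a center. □

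**Proof of Theorem 3.4.** For $t\ne\theta$, the open $N$-ball about $t$ of radius $N(t-\theta)$ is disjoint from some closed halfspace containing $\theta$. Hence $E\,N(X-t)\ge N(t-\theta)/2$, and
$$
E\,N(X-\theta)\le E\,N(X-t)+N(t-\theta)\le3E\,N(X-t).
$$

For sharpness, let $m$ be large and put
$$
n=m^2,\qquad\delta=4\sqrt{(\log m)/m},\qquad\epsilon=\delta^{1/3},\qquad\eta=m^{-1/4}.
$$
There are unit vectors $y_1,\ldots,y_n,w_1,\ldots,w_n$ in $\mathbf R^m$ such that

- any two of the $2n$ vectors have inner product at most $\delta$ in absolute value, and
- in each closed halfspace, the numbers of $y_i$ and of $w_j$ differ by at most $n\eta$.

Indeed, choose the vectors independently and uniformly. By the standard bound for spherical caps, a given pair violates the first property with probability at most $2e^{-m\delta^2/2}=2m^{-8}$. There are fewer than $2m^4$ pairs. Halfspaces in $\mathbf R^m$ have VC dimension $m+1$, so the Vapnik–Chervonenkis inequality bounds the probability that the second property fails by $16(n+1)^{m+1}e^{-n\eta^2/128}$. Both failure probabilities tend to zero.

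In $\mathbf R\times\mathbf R^m$, form the dataset consisting of
$$
a_i=(1,\epsilon y_i),\qquad b_j=-\epsilon\,(1,\epsilon w_j),\qquad 1\le i,j\le n,
$$
and $k=\lfloor2n\eta\rfloor+1$ copies of the origin.

Consider a halfspace $\{(s,y):u_0s+u'y\ge0\}$, and let $G=\{y:u_0+\epsilon u'y\ge0\}$. The halfspace contains $a_i$ when $y_i\in G$, and it contains $b_j$ when $w_j\notin G$. It therefore holds at least $n-n\eta+k>(2n+k)/2$ points. This strict majority persists under any linear map. By (U1), every linear image of the dataset has the origin as its only center.

Map the data into $\mathbf R^n$ by
$$
\Phi_l(s,y)=s-2\epsilon^{-2}w_l'y,\qquad l=1,\ldots,n .
$$
Uniformly in the indices,
$$
\Phi_l(a_i)=1+O(\epsilon^2),\qquad
\Phi_l(b_j)=-\epsilon+2w_l'w_j=2\,\mathbf I\{l=j\}+O(\epsilon).
$$
Since $\epsilon\to0$ and $k=o(n)$, the sum of the $L^\infty$ distances from the origin is $(3+o(1))n$. The sum from $(1,\ldots,1)$ is $(1+o(1))n$. □
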